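# Quiescence thresholds under astrocyte glutamate deficiency in a bilaterally coupled neuro-glial mass model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garnier, Vidal and Benali related the neuronal response to a deficient glutamate reuptake to the ratio $\mu$ of two feedback gains. Their criterion describes the local extrema of a bifurcation value, with both neurotransmitter concentrations frozen and the bifurcation assumed to persist. We replace it by results on the solutions of the model. Call a solution quiescent if its pyramidal firing rate eventually stays below a prescribed low level, and call threshold the supremum of the constant inputs that admit such a solution.

With frozen concentrations, we compute this threshold for all parameter values and show that it is first convex, then concave, in the glutamate feedback. Under two explicit inequalities, which keep the inhibitory sigmoids in their convex range, we also compute it with a dynamic GABA concentration, and we show that it is strictly convex. Under the same inequalities we treat the complete model, with no separation of time scales. If the glutamate reuptake capacity lies below an explicit bound, the threshold is lower than without glutamate feedback if and only if $\mu$ exceeds an explicit constant. The published parameter values, with astrocytic glutamate reuptake switched off, satisfy these assumptions.

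**Keywords:** Neural mass model, Neuro-glial interactions, Excitability threshold, Lyapunov function, Convexity, Neuronal hyperexcitability

**AMS classification:** 34C23, 34C60, 34D05, 34D20, 92C20.

## 1 Introduction

Astrocytes remove glutamate and GABA from the extracellular space. When the removal of glutamate fails, pyramidal cells and inhibitory interneurons both become easier to excite. The two effects compete, and a model is needed to decide which one prevails.

Neural mass models are small enough for this question to be studied mathematically. The bifurcations of the Jansen–Rit model [7] were described by Grimbert and Faugeras [6] and by Touboul and Faugeras [11], through a parametrization of the singular points and symbolic or numerical computation. A variant with two excitatory loops was studied in [5], and a model of neurotransmitter recycling was introduced in [1]. Garnier, Vidal and Benali [3, 4] coupled these last two models in both directions. Later studies of other neuro-glial population models, such as [14, 15], rely largely on numerical bifurcation analysis.

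Our starting point is the main result of [3] (Proposition 4.1 and Corollary 4.1 there). The glutamate and GABA feedbacks are replaced by constants $v_1$ and $v_2$. A nondegenerate saddle-node on invariant circle (SNIC) bifurcation is assumed to occur, for each $v_1$, at an input $p_{\rm SNIC}(v_1)$. Let $\mu=m_{\rm Glup}/m_{\rm Glui}$ be the ratio of the glutamate gains on pyramidal cells and on interneurons. The result states that $p_{\rm SNIC}$ has no local extremum if $\mu\ge Be_0rC_4/(2b)$, and that otherwise it may have a minimum followed by a maximum. The minimum is reached when $\mu$ belongs to an interval whose endpoints are expressed through the position of that minimum, and so depend on $\mu$. The response of the coupled system is then examined by simulation. We know of no later strengthening of this result.

In this article we remove both the bifurcation assumption and the freezing of the concentrations. The tool is an explicit function that increases along every solution of low activity as long as the input exceeds the maximum of the curve of singular points. This maximum is therefore an exact threshold for the existence of quiescent solutions, and it equals $p_{\rm SNIC}$ for the parameters of [3]. With frozen concentrations we determine its global shape for all parameter values. With dynamic concentrations we need the two inequalities (C) of section 2.

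The main result is Proposition 4.4. For the complete model, under (C) and for a reuptake capacity below an explicit bound, it gives a necessary and sufficient condition on $\mu$ for the threshold to lie below its value without glutamate feedback.

Section 2 presents the model and defines quiescence. In section 3 we compute the threshold and, for frozen concentrations and slow inhibition, give a criterion for the stability of the resting branch. Section 4 deals with the glutamate deficiency, closing the feedback loops one after the other, and ends with the parameter values of [3]. Section 5 discusses the scope of the results.

## 2 Neuro-glial mass model and quiescent solutions

### 2.1 Rescaled equations

We use the parameter names of [3]. All parameters are positive, except that $G$ and the astrocytic reuptake velocities may vanish. As in [3], the two glutamate feedbacks differ only by their gains. Put
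$$\sigma(x)=\frac1{1+e^{-x}},\qquad \ell(s)=\sigma^{-1}(s)=\ln\frac{s}{1-s},\qquad Y=\frac{2Ae_0}{a},$$
and introduce the constants
$$\theta=rv_0,\quad \gamma=rYG,\quad \alpha=rYC_2,\quad k_1=rYC_1,\quad k=rYC_3,\quad \beta=\frac{2re_0BC_4}{b},$$
$$M=r\,m_{\rm Glui},\qquad \kappa=\frac{2e_0W}{w_2},\qquad \kappa_I=\frac{2e_0Z}{z_2},\qquad V=V^{\rm EA}_{\rm glu}+V^{\rm EN}_{\rm glu}.$$
A glutamate glial deficiency is a decrease of the total reuptake capacity $V$.

The rescaled input is $\rho=rAp/a$, a bounded continuous function of time. The neural variables are $s=y_0/Y$, $\xi=r(y_1-Gy_0)$ and $\eta=ry_2$. We write $J,g$ for the release flux and the extracellular concentration of glutamate, and $j,h$ for those of GABA. After factoring three of the second-order operators, the model of [3] becomes
$$q'=a(\sigma(x)-q),\qquad s'=a(q-s),\tag{1a}$$
$$\xi''/a^2+2\xi'/a+\xi=\rho+\alpha\sigma(k_1s-\theta),\tag{1b}$$
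$$\eta''/b^2+2\eta'/b+\eta=\beta\sigma(u),\tag{1c}$$
$$\tilde\jmath\,'=z_1(\kappa_I\sigma(u)-\tilde\jmath),\qquad j'=z_2(\tilde\jmath-j),\qquad h'=j-U(h),\tag{1d}$$
$$\tilde J'=w_1(\kappa\sigma(x)-\tilde J),\qquad J'=w_2(\tilde J-J),\qquad g'=J-V\sigma(r_g(g-s_g)).\tag{1e}$$
Here $\sigma(x)$ and $\sigma(u)$ are the normalized firing rates of the pyramidal cells and of the interneurons, with
$$x=\xi+\gamma s-\eta-\theta+\mu w-\zeta,\qquad u=ks-\theta+w.$$
The feedbacks $w=rv_1$ and $\zeta=rv_2$ and the GABA reuptake are
$$w=M\sigma\big(r_{\rm Glui}(g-v_{\rm Glui})\big),\qquad \zeta(h)=r\,m_{\rm GABA}\,\sigma\big(r_{\rm GABA}(h-v_{\rm GABA})\big),$$
$$U(h)=\frac{V^{\rm EA}_{\rm gba}\,h}{K^{\rm EA}_{\rm gba}+h}+\frac{V^{\rm EN}_{\rm gba}\,h}{K^{\rm EN}_{\rm gba}+h}.$$
We omit the two intra-astrocytic concentrations, which act on no other variable. We work in the forward invariant set $\tilde\jmath,j,h\ge0$, with $g\in\mathbb R$. The vector field grows at most linearly there, so solutions exist for all positive times.

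We consider three levels of coupling.

- The *frozen model* is (1a)–(1c) with $w$ and $\zeta$ constant. This is the system analyzed in [3].
- The *GABA-coupled model* is (1a)–(1d) with a constant $w\in[0,M]$.
- The *complete model* is (1a)–(1e).

### 2.2 Quiescence

Throughout the article we fix a level
$$0<\bar s\le\min(1/2,\ \theta/k_1).$$
At a singular point with $s\le\bar s$, both pyramidal populations fire at no more than half their maximal rate. A solution is *quiescent* if
$$\limsup_{t\to\infty}\sigma(x(t))<\bar s .$$
It need not converge. The *threshold* of a model is the supremum of the constant inputs $\rho$ for which the model has a quiescent solution.

Whenever GABA is dynamic we assume
$$\bar u:=k\bar s-\theta+M\le0,\qquad \kappa_I\,\sigma(\bar u)<U(v_{\rm GABA}).\tag{C}$$
These inequalities say that, during quiescence, the interneurons and the GABA feedback stay below their half-activation points.

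Equations (1a)–(1c) are stable linear filters with bounded inputs. Their variables are therefore ultimately bounded, by constants independent of the initial data. So is $x$, which gives an ultimate positive lower bound for $q$ and $s$. Hence there is a constant $K_0$ such that every solution satisfies, after a transient,
$$q,s\ge1/K_0,\qquad |\xi|,|\xi'|,|\eta|,|\eta'|\le K_0 .\tag{2}$$
This constant depends only on $\sup|\rho|$ and on the parameters, and not on the kinetic constants in (1e).

Let $\mathcal Q$ be the set of states that satisfy (2) and
$$\sigma(x),\,q,\,s\le\bar s,\qquad \tilde\jmath,\ j,\ U(h)\le U(v_{\rm GABA}).$$
The conditions on GABA are omitted in the frozen model.

*Every quiescent solution eventually remains in $\mathcal Q$.* Indeed, (1a) gives $q,s<\bar s$ for large $t$. When GABA is dynamic, it follows that $u\le\bar u$, so the upper limits of $\tilde\jmath$ and $j$ are at most $\kappa_I\sigma(\bar u)$. By (C), $h'$ is then eventually smaller than a negative constant whenever $h\ge v_{\rm GABA}$.

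### 2.3 Singular points

The function $U$ is increasing and concave, and $\zeta$ is increasing and convex on $[0,v_{\rm GABA}]$. Hence $\Gamma=\zeta\circ U^{-1}$ is smooth, increasing and convex on $[0,U(v_{\rm GABA})]$. Set
$$\Phi(s)=\theta+\ell(s)-\gamma s-\alpha\sigma(k_1s-\theta),$$
$$H(u)=\begin{cases}\beta\sigma(u)+\zeta&\text{in the frozen model,}\\ \beta\sigma(u)+\Gamma(\kappa_I\sigma(u)),\quad u\le\bar u,&\text{in the other two models,}\end{cases}$$
and
$$\Omega(s,w)=\Phi(s)+H(ks-\theta+w)-\mu w,\qquad \Pi(w)=\max_{0<s\le\bar s}\Omega(s,w).$$
The maximum exists because $\Phi(s)\to-\infty$ as $s\to0$. We call any $s$ that attains it a *maximizer at $w$*. When $\bar u\le0$, the function $H$ is increasing and strictly convex on $(-\infty,\bar u]$.

For constant $w$, each $s\in(0,\bar s]$ determines one singular point. It satisfies $\sigma(x)=q=s$ and occurs at the input $\rho=\Omega(s,w)$. In the frozen model this holds for all $s\in(0,1)$, and it is the parametrization used in [3, 5]. There we also write
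$$D=\frac1{s(1-s)},\qquad X=\alpha k_1\sigma'(k_1s-\theta),\qquad N=\beta k\,\sigma'(u),\qquad E=-\Phi'=\gamma+X-D,$$
so that $\partial_s\Omega=N-E$. A zero of $\partial_s\Omega$ is called a *fold*. We have
$$E'(s)=\alpha k_1^2\sigma''(k_1s-\theta)+\frac1{s^2}-\frac1{(1-s)^2},\tag{3}$$
which is positive for $s<\min(1/2,\theta/k_1)$. Thus $\Phi$ is strictly concave on $(0,\bar s]$.

## 3 Excitability threshold and GABA feedback

The absence of a singular point does not by itself exclude periodic or irregular solutions of low activity. The next result excludes them. It bounds a time average by means of an auxiliary function, as in the theory of dissipative systems [13] and in [9]. The point specific to this model is that each of its filters admits an explicit such function, with the sign we need.

**Proposition 3.1.** *Consider the frozen model with arbitrary parameters, or one of the other two models under (C). There is a constant $K>0$, depending only on the parameters and on $\sup|\rho|$, such that every solution that stays in $\mathcal Q$ during $[t_0,t_1]$ satisfies*
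$$\int_{t_0}^{t_1}\big[\rho(t)-\Omega(s(t),w(t))\big]\,dt\le K.\tag{4}$$
*In the frozen and GABA-coupled models with constant input, a quiescent solution exists if $\rho<\Pi(w)$, and none exists if $\rho>\Pi(w)$. In the latter case each stay in $\mathcal Q$ lasts at most $K/(\rho-\Pi(w))$.*

*Proof.* The function $\ell$ is concave on $(0,1/2]$. In $\mathcal Q$, equations (1a) therefore give
$$\frac1a\frac{d}{dt}\ell(q)=\ell'(q)(\sigma(x)-q)\ge x-\ell(q),\qquad \frac1a\frac{d}{dt}\ell(s)\ge\ell(q)-\ell(s).$$
Put
$$L_1=\frac{\ell(q)+\ell(s)}a+\frac{\xi'}{a^2}+\frac{2\xi}a-\frac{\eta'}{b^2}-\frac{2\eta}b .$$
Using (1b), (1c) and the definition of $x$, we obtain
$$\begin{aligned}L_1'&\ge x-\ell(s)+\rho+\alpha\sigma(k_1s-\theta)-\xi-\beta\sigma(u)+\eta\\&=\rho-\Phi(s)-\beta\sigma(u)+\mu w-\zeta .\end{aligned}$$

In the frozen model put $L_2=0$. Otherwise put
$$L_2=\frac{\Gamma(\tilde\jmath)}{z_1}+\frac{\Gamma(j)}{z_2}+\int_0^h\Gamma'(U(y))\,dy .$$
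By the convexity of $\Gamma$, the time derivatives of these three terms are at most
$$\Gamma(\kappa_I\sigma(u))-\Gamma(\tilde\jmath),\qquad \Gamma(\tilde\jmath)-\Gamma(j),\qquad \Gamma(j)-\zeta(h).$$
Hence $L_2'\le\Gamma(\kappa_I\sigma(u))-\zeta(h)$. In all three models we conclude that
$$(L_1-L_2)'\ge\rho-\Omega(s,w)\quad\text{in }\mathcal Q.$$
No derivative of $w$ has appeared. The function $L_1-L_2$ is bounded on $\mathcal Q$, and (4) follows by integration.

Now let $\rho$ and $w$ be constant. If $\rho>\Pi(w)$, inequality (4) bounds the duration of every stay in $\mathcal Q$, so no solution is quiescent. If $\rho<\Pi(w)$, the equation $\Omega(s,w)=\rho$ has a root in $(0,\bar s)$, which gives a quiescent singular point. ∎

**Remark 3.1.** If the curve of singular points of the frozen model is S-shaped and $\bar s$ lies between its folds, then $\Pi$ is the input at the first fold. This is $rA\,p_{\rm SNIC}/a$ in the notation of [3], whether or not the fold lies on an invariant circle. In the GABA-coupled model, a decrease of $V^{\rm EA}_{\rm gba}$ increases $\Gamma$, and so raises the threshold as long as (C) holds. This extends the conclusion of [3, section 3] to a dynamic GABA concentration.

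It is pointed out in [3] that a Hopf bifurcation may appear close to the first fold. For the usual ratio $b/a=1/2$, and for smaller ratios, a single inequality decides whether the resting branch loses stability before the fold. Equality in it corresponds to a multiple zero eigenvalue, as at the Bogdanov–Takens points computed in [11].

**Proposition 3.2.** *Consider the frozen model with $b\le a/2$. Suppose that its first fold $s_f$ exists and satisfies $s_f\le1/2$ and $ks_f-\theta+w\le0$. Then all singular points with $s<s_f$ are linearly stable if and only if*
$$(a-b)N\le b\,(2D-\gamma)\quad\text{at }s=s_f.\tag{5}$$

*Proof.* Let $d=b/a$ and take $1/a$ as the unit of time. The characteristic polynomial at a singular point is proportional to $(1+\lambda)^2(1+\lambda/d)^2\chi(\lambda)$, where
$$\chi(\lambda)=D(1+\lambda)^2-\gamma-\frac{X}{(1+\lambda)^2}+\frac{N}{(1+\lambda/d)^2}.$$
Consider the convex set of all $(D,\gamma,X,N)$ such that
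$$D>0,\qquad \gamma,X,N\ge0,\qquad \gamma+X-D<N\le\frac d{1-d}(2D-\gamma).$$
On this set $\chi(0)>0$. Suppose that $\chi(i\omega)=0$ with $\tau=\omega^2>0$, and put $\hat X=X/(1+\tau)^2$ and $\hat N=N/(1+\tau/d^2)^2$. The imaginary and real parts give
$$\hat N=d(D+\hat X)>0,\qquad (D-\hat X)(1-\tau)-\gamma+\hat N(1-\tau/d^2)=0.$$
Eliminating $\hat X$ yields $2D-\gamma=2D\tau+\hat N(1-d)(d+\tau)/d^2$. Since $D\le\hat N/d$ and $d\le1/2$, we obtain
$$\frac d{1-d}(2D-\gamma)\le\hat N\Big[1+\tau\Big(\frac1d+\frac2{1-d}\Big)\Big]\le\hat N\Big[1+\frac{2\tau}{d^2}\Big]<N,$$
a contradiction.

Thus the polynomial has degree six and no root on the imaginary axis throughout the convex set. At $(1,0,0,0)$ its roots are $-1$ and $-d$, so they lie in the open left half-plane throughout the set. If (5) holds, every singular point with $s<s_f$ belongs to the set, because on $(0,s_f)$ we have $N>E$, $N$ increases and $D$ decreases.

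Conversely, at $s_f$ we have $\chi(0)=0$ and $\chi'(0)=2[\,2D-\gamma-N(1-d)/d\,]$. If (5) fails, then $\chi(\lambda_0)<0$ for some $\lambda_0>0$, and this persists for $s$ near $s_f$. Since $\chi(\lambda)\to+\infty$ as $\lambda\to+\infty$, these singular points have a positive eigenvalue. ∎

## 4 Glutamate glial deficiency

We now study the dependence on $w$. Write
$$\Pi(w)=R(w)-\mu w,$$
where $R$ does not depend on $\mu$. If $s$ is a maximizer at $w$ and $u=ks-\theta+w$, using the same $s$ at $\hat w$ gives
$$R(\hat w)-R(w)\ge H(u+\hat w-w)-H(u).\tag{6}$$
Exchanging $w$ and $\hat w$ gives a matching upper bound. It follows that $R$ is Lipschitz, and that $R'(w)=H'(u)$ wherever $R$ is differentiable. Limits of maximizers are maximizers, so the same formula holds whenever the maximizer at $w$ is unique, with a one-sided derivative at an endpoint of the range of $w$. This is the classical envelope argument [2].

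### 4.1 Frozen concentrations

The first result requires no bifurcation, and it decides exactly when the two extrema considered in [3] exist.

**Proposition 4.1.** *In the frozen model with arbitrary parameters, there is $w^\circ\in\mathbb R$ such that $\Pi$ is strictly convex on $(-\infty,w^\circ]$ and strictly concave on $[w^\circ,\infty)$. Let $\mu^\circ=\operatorname{ess\,sup}R'$, which belongs to $(0,\beta/4]$.*

1. *If $\mu\ge\mu^\circ$, then $\Pi$ is strictly decreasing.*
2. *If $0<\mu<\mu^\circ$, then $\Pi$ has exactly two local extrema on $\mathbb R$, a minimum $w^*$ and a maximum $w^{**}>w^*$.*

*In case 2, let $s_\mu$ maximize the strictly concave function $\Phi(s)+k\mu s$ on $(0,\bar s]$, and let $u_\mu=2\operatorname{arcosh}\sqrt{\beta/(4\mu)}$. Then $w^{**}=\theta-ks_\mu+u_\mu$. If $\Pi$ is differentiable at $w^*$, then $w^*=\theta-ks_\mu-u_\mu$.*

*Proof.* We first show that $u$ increases strictly along maximizers, by an exchange argument in the manner of Topkis [10]. Let $s$ and $\hat s$ be maximizers at $w<\hat w$, with associated values $u$ and $\hat u$. Put $\delta=(\hat w-w)/k$.

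Suppose that $\hat u<u$, that is, $\hat s+\delta<s$. Comparing $s$ with $\hat s+\delta$ at $w$, and $\hat s$ with $s-\delta$ at $\hat w$, gives
$$\Phi(s)+H(u)\ge\Phi(\hat s+\delta)+H(\hat u),\qquad \Phi(\hat s)+H(\hat u)\ge\Phi(s-\delta)+H(u).$$
The sum of these inequalities contradicts the strict concavity of $\Phi$. If $\hat u=u$, then $\hat s<s\le\bar s$, and the first-order conditions give $\Phi'(\hat s)=-kH'(u)\le\Phi'(s)$. This is again impossible. Hence $\hat u>u$.

Since $u-w$ is bounded, there is a finite $w^\circ$ such that $u<0$ for $w<w^\circ$ and $u>0$ for $w>w^\circ$. On its domain, which has full measure, $R'=\beta\sigma'(u)$ is therefore strictly increasing before $w^\circ$ and strictly decreasing after it. It takes values in $(0,\beta/4]$ and tends to $0$ at $\pm\infty$. As $R$ is Lipschitz, this proves the convexity statement and items 1 and 2, with $w^*\le w^\circ$.

By (6), at the local maximum $w^{**}$ the function $y\mapsto H(y)-\mu y$ has a local maximum at $y=u$. Hence $u=u_\mu$. The first-order condition in $s$ now reads $\Phi'(s)+k\mu\ge0$, with equality unless $s=\bar s$. Thus $s=s_\mu$, which gives $w^{**}$.

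At $w^*\le w^\circ$, a limit of maximizers from the left is a maximizer with $u\le0$. If $\Pi$ is differentiable at $w^*$, then $H'(u)=\mu$. So $u=-u_\mu$, and $s=s_\mu$ as before. ∎

The constant $\beta/4$ is the bound $Be_0rC_4/(2b)$ of [3]. One may also follow a fold wherever it lies in $(0,1)$, as is done there. The picture with two extrema can then fail, and the optimal bound is four.

**Proposition 4.2.** *In the frozen model, let $s_f:[0,M]\to(0,1)$ be a continuous branch of folds with $\partial_s^2\Omega<0$, and let $\rho_f(w)=\Omega(s_f(w),w)$. Then $\rho_f$ has at most four critical points, and at most two if $s_f\le\min(1/2,\theta/k_1)$. There are parameters for which the curve of singular points is S-shaped for every $w\in[0,M]$ and $\rho_f$ has four interior local extrema.*

*Proof.* We first show that $E'$ has at most three zeros. Let $c=\theta/k_1$. If $c=1/2$, formula (3) shows that the only zero is $1/2$. Otherwise the symmetry $(s,c)\mapsto(1-s,1-c)$ allows us to assume $c<1/2$, with $c$ possibly negative. The zeros then lie in $(\max(c,0),1/2)$, and they are the zeros of
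$$F(s)=\ln\big(\alpha k_1^2|\sigma''(2y)|\big)-\ln\frac{1-2s}{s^2(1-s)^2},\qquad y=\frac{k_1(s-c)}2>0.$$
Since $|\sigma''(2y)|=\sinh y/(4\cosh^3y)$, we have
$$F''=-\frac{k_1^2}4\Big(\frac1{\sinh^2y}+\frac3{\cosh^2y}\Big)+\frac4{(1-2s)^2}-2\Big(\frac1{s^2}+\frac1{(1-s)^2}\Big).$$
Each of the three terms is strictly increasing. By Rolle's theorem, $F$ has at most three zeros, and $E$ takes each value at most four times.

The branch is smooth by the implicit function theorem, and along it
$$\rho_f'=\beta\sigma'(u)-\mu=\frac{E(s_f)}k-\mu,\qquad s_f'=-\frac{\beta k\sigma''(u)}{\partial_s^2\Omega}.$$
So $s_f'$ has the sign of $-u$. Where $u=0$ we have $du/dw=1$. Hence $u$ vanishes at most once, and passes from negative to positive values if it does. In particular, $s_f$ takes each value at most twice. If $s_f\le\min(1/2,\theta/k_1)$, then $E$ is injective on the range of $s_f$, and the bound two follows.

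In general, $\partial_s^2\Omega<0$ gives $E'(s_f)>\beta k^2\sigma''(u)\ge0$ wherever $u\le0$. That part of the branch contains at most one critical point. If $u>0$ everywhere, then $s_f$ is injective and there are at most four. It remains to consider a branch with $u=0$ at some $\hat w$. A critical point beyond $\hat w$ satisfies $s_f<s_f(\hat w)$ and requires $k\mu<\beta k/4=E(s_f(\hat w))$. Since $E\to-\infty$ at $1$, one root of $E=k\mu$ then lies to the right of $s_f(\hat w)$. At most three roots remain, and the total is again at most four.

For the example, take $k_1=40$, $\theta=10$, $\alpha=1/2$ and $\gamma=12$. At $s=0.1,\ 0.25,\ 0.375,\ 0.5,\ 0.9$, the values of $E$ are, to two decimals,
$$0.94,\qquad 11.67,\qquad 7.87,\qquad 8.00,\qquad 0.89.$$
Thus $E-7.95$ changes sign four times in $(0.1,0.9)$. We have $E\ge12-D>0$ on $[0.1,0.9]$, $E'>0$ on $(0,1/4]$, and $E'<0$ on $[1/2,1)$. So $\{E>0\}$ is an interval $(s_-,s_+)$ with $s_->0$, and $(\ln E)''\le-1$ on some interval $[s_1,s_+)$ with $s_1>0.9$.

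The folds are the zeros of $\Delta=\ln E-\ln N$ in $(s_-,s_+)$, and
$$\partial_s\Delta=\frac{E'}E+k\tanh\frac u2,\qquad \partial_s^2\Delta=(\ln E)''+\frac{k^2}{2\cosh^2(u/2)}.$$
The quotient $E'/E$ is bounded below on $(s_-,s_1]$, and $u\ge ks_--10$ for $w\ge0$. We can therefore fix $k$ so large that, for all $w\ge0$ and all $\beta$, we have $u>0$, $\partial_s\Delta>0$ on $(s_-,s_1]$, and $\partial_s^2\Delta<0$ on $[s_1,s_+)$.

Choose $\beta$ so that $\Delta=0$ at $(s,w)=(0.9,0)$. The function $\Delta$ tends to $-\infty$ at $s_\pm$ and increases to $+\infty$ with $w$. For each $w\ge0$ it has exactly two zeros, both simple, so the curve is S-shaped. The first zero decreases from $0.9$ and reaches $0.1$ at some $w$, which we take as $M$. With $\mu=7.95/k$, the derivative $\rho_f'$ changes sign four times. ∎

The argument of [3] uses only the nondegeneracy of the fold, and the example shows that this does not suffice to limit the number of extrema to two. We do not claim that the fold of the example lies on an invariant circle.

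### 4.2 Dynamic GABA concentration

On the physiological range $[0,M]$ we introduce
$$I_1=R'(0^+),\qquad I_*=\frac{R(M)-R(0)}M,\qquad I_2=R'(M^-).$$
The constants $I_1$ and $I_2$ replace those of [3]. None of the three depends on $m_{\rm Glup}$ or on $V$.

**Proposition 4.3.** *Consider the frozen model with $\bar u\le0$, or the GABA-coupled model under (C). The threshold $\Pi$ is strictly convex on $[0,M]$, and $I_1<I_*<I_2$. Moreover:*

1. *$\Pi$ is strictly increasing on $[0,M]$ if and only if $\mu\le I_1$;*
2. *$\Pi$ is strictly decreasing on $[0,M]$ if and only if $\mu\ge I_2$;*
3. *$\Pi$ decreases to a unique interior minimum and then increases if and only if $I_1<\mu<I_2$.*

*In all cases, $\Pi(M)-\Pi(0)=(I_*-\mu)M$.*

*Proof.* For each $s\le\bar s$, the function $\Omega(s,\cdot)$ is strictly convex on $[0,M]$. Let $w\ne\hat w$, and let $s$ be a maximizer at their midpoint. Then
$$\Pi\Big(\frac{w+\hat w}2\Big)<\frac{\Omega(s,w)+\Omega(s,\hat w)}2\le\frac{\Pi(w)+\Pi(\hat w)}2 .$$
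So the continuous function $\Pi$ is strictly convex. Its slopes at the endpoints are $I_1-\mu$ and $I_2-\mu$, and the slope of its chord is $I_*-\mu$. All the assertions follow. ∎

### 4.3 The complete model

We now let both concentrations evolve. The functions $\Omega$ and $\Pi$ and the constant $I_*$ are those of the GABA-coupled model, so $\Pi(0)$ is the threshold without glutamate feedback. Let $\rho_\infty(V)$ be the threshold of the complete model, and let $s_0$ be the smallest maximizer at $w=0$. The quantity $\kappa s_0$ is the glutamate flux released at the corresponding singular point. We consider deficiencies for which the reuptake cannot absorb this flux.

**Proposition 4.4 (main result).** *Consider the complete model under (C), with $0<V<\kappa s_0$.*

1. *If $\mu\le I_*$, then $\rho_\infty(V)=\Pi(0)+(I_*-\mu)M$.*
2. *If $\mu>I_*$, then $\Pi(0)+(I_*-\mu)M\le\rho_\infty(V)<\Pi(0)$. The first inequality is an equality for all sufficiently small $V$.*

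*In particular, $\rho_\infty(V)-\Pi(0)$ has the sign of $I_*-\mu$.*

*Proof.* Put $s_c=V/\kappa<s_0$, and recall that $\Pi(0)+(I_*-\mu)M=\Pi(M)$.

*Lower bound.* For $s<s_0$, the convexity of $H$ gives
$$\Omega(s_0,M)-\Omega(s,M)\ge\Omega(s_0,0)-\Omega(s,0)>0 .$$
So a maximizer $s_M$ at $M$ satisfies $s_M\ge s_0>s_c$. Fix $\hat s\in(s_c,s_M)$ and take $\rho=\Omega(\hat s,M)$. We construct a quiescent solution along which $g\to+\infty$, by a compactification similar to that of [12].

Let $\nu=e^{-cg}$, where $0<c<\frac13\min(r_g,r_{\rm Glui})$. Then
$$w=\frac M{1+e^{r_{\rm Glui}v_{\rm Glui}}|\nu|^{r_{\rm Glui}/c}},\qquad \nu'=-c\,\nu\Big(J-\frac V{1+e^{r_gs_g}|\nu|^{r_g/c}}\Big).$$
These formulas extend system (1) across $\nu=0$ as a $C^3$ vector field. It has a singular point with $\nu=0$ and $J=\tilde J=\kappa\hat s$, whose other coordinates are those of the singular point $s=\hat s$ of the GABA-coupled model at $w=M$.

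At this point the linear form $\nu$ is a left eigenvector of the Jacobian matrix, with eigenvalue $-c(\kappa\hat s-V)<0$. It vanishes on the center and unstable subspaces, so it does not vanish identically on the stable subspace.

We use the stable manifold theorem in the following form [8]: every singular point of a $C^3$ vector field, hyperbolic or not, has a local invariant manifold tangent to its stable subspace, on which all solutions converge to the point. Here this manifold contains points with $\nu>0$, and the sign of $\nu$ is preserved by the flow. We obtain a solution of (1) with $\sigma(x)\to\hat s<\bar s$. Letting $\hat s\to s_M$ gives $\rho_\infty(V)\ge\Pi(M)$.

*Upper bound.* Take any quiescent solution with constant input $\rho$. Shift time so that it lies in $\mathcal Q$ for $t\ge0$, and write $\langle\cdot\rangle_T$ for the average over $[0,T]$. By (4),
$$\rho\le\langle\Omega(s,w)\rangle_T+K/T.\tag{7}$$
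If $g\to+\infty$, then $w\to M$, and (7) gives $\rho\le\Pi(M)$.

Otherwise $g(T_n)$ is bounded above along some sequence $T_n\to\infty$. Since $g'\ge J-V$, we have $\limsup\langle J\rangle_{T_n}\le V$. Moreover,
$$J-\kappa s=\frac d{dt}\Big[\frac{\kappa(q+s)}a-\frac{\tilde J}{w_1}-\frac J{w_2}\Big],$$
and the bracket is bounded. Hence $\limsup\langle s\rangle_{T_n}\le s_c$. For $\lambda\ge0$ define
$$\Lambda(\lambda)=\max_{0<s\le\bar s,\ w\in\{0,M\}}\big[\Omega(s,w)-\lambda(s-s_c)\big].$$
By convexity in $w$, we have $\Omega(s,w)\le\Lambda(\lambda)+\lambda(s-s_c)$ for all $w\in[0,M]$. Inserting this in (7) gives $\rho\le\Lambda(\lambda)$. Altogether,
$$\Pi(M)\le\rho_\infty(V)\le\max\{\Pi(M),\Lambda(\lambda)\}\qquad\text{for every }\lambda\ge0.\tag{8}$$

*Choice of $\lambda$.* If $\mu\le I_*$, then $\Lambda(0)=\max\{\Pi(0),\Pi(M)\}=\Pi(M)$, which proves item 1.

Let $\mu>I_*$, so that $\Pi(M)<\Pi(0)$. Choose $s_1\in(s_c,s_0)$. By the definition of $s_0$, the number $\delta=\Pi(0)-\max_{s\le s_1}\Omega(s,0)$ is positive. Treating $s\le s_1$ and $s\ge s_1$ separately at $w=0$, we find
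$$\Lambda(\lambda)\le\max\big\{\Pi(0)-\delta+\lambda s_c,\ \ \Pi(0)-\lambda(s_1-s_c),\ \ \Pi(M)+\lambda s_c\big\}.$$
This is less than $\Pi(0)$ for small $\lambda>0$.

Finally, $\Omega(s,w)\le\ln s+C$ with $C$ independent of $V$. By concavity of the logarithm, $\Lambda(1/s_c)\le\ln s_c+C$. This is less than $\Pi(M)$ for small $V$, and (8) completes the proof. ∎

The reference value $\Pi(0)$ is close to the threshold of a system with efficient reuptake.

**Corollary 4.1.** *Assume (C) and $V>\kappa\bar s$. Let $w_V$ be the value of $w$ at $g_V=s_g+\ell(\kappa\bar s/V)/r_g$. Then*
$$-\mu\,w_V\le\rho_\infty(V)-\Pi(0)\le\max(I_*-\mu,0)\,w_V .$$

*Proof.* Along a quiescent solution, $\limsup J<\kappa\bar s$. For large $t$, $g'$ is thus smaller than a negative constant whenever $g\ge g_V$, so that eventually $w\le w_V$. Convexity gives $\Pi(w)\le\Pi(0)+(I_*-\mu)w$, and (7) yields the upper bound.

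Conversely, each $s<\bar s$ determines a singular point of the complete model, with $g=s_g+\ell(\kappa s/V)/r_g<g_V$. Its input is $\Omega(s,w)\ge\Omega(s,0)-\mu w_V$. Taking the supremum over $s$ gives the lower bound. ∎

**Remark 4.1.** Inequality (4) also gives a condition that forces a transient response. Let $I_1<\mu<I_2$ and $\min\Pi<\rho<\min\{\Pi(0),\Pi(M)\}$. By Proposition 4.3, the set $\{\Pi<\rho\}$ is a single interval $(w_a,w_b)$ inside $(0,M)$. If a solution of the complete model crosses this interval with $|w'|\le\varepsilon$ while remaining in $\mathcal Q$, then (4), applied to a time interval on which $w$ goes from $w_a$ to $w_b$ within $[w_a,w_b]$, gives
$$\int_{w_a}^{w_b}(\rho-\Pi(w))\,dw\le\varepsilon K .$$
Any slower crossing forces the solution out of $\mathcal Q$.

### 4.4 The published parameter values

Tables 1 and 2 of [3] give $\rho=0.0182\,p$, $b=a/2$, $\kappa=\kappa_I=268/33$ and
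$$\theta=3.36,\quad\gamma=3.64,\quad\alpha=9.828,\quad k_1=12.285,\quad k=3.07125,\quad\beta=41.58,\quad M=0.56.$$
The glial functions are determined by $r_g=0.9$, $s_g=6$ and
$$w=0.56\,\sigma(0.15(g-30)),\qquad \zeta=0.56\,\sigma(0.12(h-25)),\qquad U(h)=\frac{2h}{8+h}+\frac{5h}{24+h}.$$
The deficiency simulated in [3] changes $V$ from $5$ to $0.5$. We take $\bar s=1/4$.

**Corollary 4.2.** *For these values the following statements hold.*

1. *In the frozen model, for every $w\in[0,M]$, the threshold is attained at the first fold. This fold is nondegenerate, and the branch below it is linearly stable. Moreover,*
$$1.82<I_1<1.84,\qquad 2.435<I_*<2.442,\qquad 3.15<I_2<3.17 .$$
2. *With dynamic GABA, condition (C) holds, $2.41<I_*<2.46$, and Proposition 4.4 applies to every $V\le0.86$.*
3. *In the complete model, consider the threshold on $p$ when $V$ changes from $5$ to $0.5$. For $\mu=1.7$ it rises from less than $93$ to more than $114$. For $\mu=3.2$ it falls from more than $88.5$ to less than $87.5$.*

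*Proof.* Let $\phi(s,w)=\Phi(s)+\beta\sigma(ks-\theta+w)$. We have $\bar u<-2.03$.

*Item 1.* Since $\sigma''\le1/(6\sqrt3)$, we have $\beta k^2\sigma''<38$. For $s\le0.15$, formula (3) gives $E'>43$. On $[0.15,0.25]$ the first term of (3) exceeds $51$. It suffices to check this at the endpoints, because $\sigma''$ is unimodal on the negative axis. Thus $\partial_s^2\phi<0$ on $(0,1/4]$. Direct evaluation gives, to three decimals:

| $(s,w)$ | $(0.107,\,0)$ | $(0.109,\,0)$ | $(0.128,\,M)$ | $(0.130,\,M)$ |
|---|---|---|---|---|
| $E$ | 5.417 | 5.819 | 9.510 | 9.888 |
| $N$ | 5.607 | 5.639 | 9.682 | 9.732 |

As $N$ increases with $w$, for each $w\in[0,M]$ the unique maximizer is a nondegenerate fold in $(0.107,0.130)$. There $N<9.74$ and $2D-\gamma>14$, so (5) holds. The bounds on $I_1$ and $I_2$ follow from $R'=N/k$.

To four decimals, $\phi(0.108,0)=1.6373$ and $\phi(0.129,M)=3.0029$. On the two intervals of length $0.002$ in the table, $|\partial_s\phi|<0.2$. Hence
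$$1.637<\max_s\phi(s,0)<1.638,\qquad 3.002<\max_s\phi(s,M)<3.004,$$
which gives the bounds on $I_*$.

*Item 2.* We have $\kappa_I\sigma(\bar u)<0.945<U(2.5)$. So (C) holds, and the term $\Gamma$ in $H$ lies between $\zeta(0)>0.026$ and $\zeta(2.5)<0.036$. With dynamic GABA, therefore,
$$1.663<R(0)<1.674,\qquad 3.028<R(M)<3.040,$$
which bounds $I_*$. Since $\Omega(\cdot,0)$ increases on $(0,0.107]$, we have $\kappa s_0>0.86$.

*Item 3.* For $V=5$ we find $w_V<0.0141$. If $\mu=1.7$, Corollary 4.1 gives $\rho_\infty(5)<1.685$, and Proposition 4.4 gives $\rho_\infty(0.5)>2.076$.

If $\mu=3.2$, Corollary 4.1 gives $\rho_\infty(5)>1.617$, and $\Pi(M)<1.25$. By convexity,
$$\phi(s,M)-\phi(s,0)\le\beta[\sigma(\bar u)-\sigma(\bar u-M)]<1.93.$$
Hence $\Omega(s,w)\le\phi(s,0)+0.174$ for $w\in\{0,M\}$. For $V=0.5$ we have $s_c<0.062$. Take $\lambda=\partial_s\phi(s_c,0)>0$. By the concavity of $\phi(\cdot,0)$,
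$$\Lambda(\lambda)\le\phi(s_c,0)+0.174\le\phi(0.062,0)+0.174<1.589 .$$
So (8) gives $\rho_\infty(0.5)<1.589$. Dividing the four bounds on $\rho_\infty$ by $0.0182$ proves item 3. ∎

The third ratio simulated in [3] is $\mu=2.43$. In the frozen model it lies between $I_1$ and $I_2$, within $0.012$ of $I_*$. The threshold therefore dips and returns almost to its initial value, in agreement with the recovery reported there.

## 5 Conclusion and Discussion

The maximum of the curve of singular points over the low-activity range is a threshold for all quiescent solutions, stationary or not. This holds for all parameters when the concentrations are frozen, and under (C) when GABA is dynamic. Under (C), the three types of response identified in [3] correspond to the three possible shapes of a strictly convex function on an interval.

For the complete model, the lasting effect of a deficiency with $V<\kappa s_0$ is decided by the slope $I_*$ of a chord, rather than by $I_1$ or $I_2$. The intermediate regime of [3] thus splits in two. For $I_1<\mu<I_*$ the threshold of the complete model lies above $\Pi(0)$, and for $I_*<\mu<I_2$ it lies below. In the second case there is a range of inputs for which quiescence is possible without glutamate feedback and impossible, from any initial state, under the deficiency.

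Several questions remain open. We have proved stability of the resting branch only in the frozen model, and we do not show that a solution returns to rest after it has spiked. We have not determined $\rho_\infty(V)$ exactly for all $V$ when $\mu>I_*$. The quiescent solutions constructed in Proposition 4.4 accumulate glutamate without bound, which reflects the lack of any clearance other than saturable reuptake in the model. Finally, our results concern the loss of quiescence and do not give the frequency of the ensuing activity, which would require control of the large oscillations.

## References

[1] S. Blanchard et al., A new computational model for neuro-glio-vascular coupling: astrocyte activation can explain cerebral blood flow nonlinear response to interictal events, *PLoS ONE* 11 (2016), e0147292.

[2] J. M. Danskin, The theory of max-min, with applications, *SIAM J. Appl. Math.* 14 (1966), 641–664.

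[3] A. Garnier, A. Vidal, H. Benali, A theoretical study of the role of astrocyte activity in neuronal hyperexcitability using a new neuro-glial mass model, arXiv:1510.01313 (2015).

[4] A. Garnier, A. Vidal, H. Benali, A theoretical study on the role of astrocytic activity in neuronal hyperexcitability by a novel neuron-glia mass model, *J. Math. Neurosci.* 6 (2016), article 10. Journal version of [3]; statements and parameter values are quoted from [3].

[5] A. Garnier, A. Vidal, C. Huneau, H. Benali, A neural mass model with direct and indirect excitatory feedback loops: identification of bifurcations and temporal dynamics, *Neural Comput.* 27 (2015), 329–364.

[6] F. Grimbert, O. Faugeras, Bifurcation analysis of Jansen's neural mass model, *Neural Comput.* 18 (2006), 3052–3068.

[7] B. H. Jansen, V. G. Rit, Electroencephalogram and visual evoked potential generation in a mathematical model of coupled cortical columns, *Biol. Cybern.* 73 (1995), 357–366.

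[8] A. Kelley, The stable, center-stable, center, center-unstable, unstable manifolds, *J. Differential Equations* 3 (1967), 546–570.

[9] I. Tobasco, D. Goluskin, C. R. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, *Phys. Lett. A* 382 (2018), 382–386.

[10] D. M. Topkis, Minimizing a submodular function on a lattice, *Oper. Res.* 26 (1978), 305–321.

[11] J. Touboul, O. Faugeras, Codimension two bifurcations and rythms in neural mass models, arXiv:0907.2718 (2009).

[12] S. Wieczorek, C. Xie, C. K. R. T. Jones, Compactification for asymptotically autonomous dynamical systems: theory, applications and invariant manifolds, *Nonlinearity* 34 (2021), 2970–3000.

[13] J. C. Willems, Dissipative dynamical systems. Part I: General theory, *Arch. Ration. Mech. Anal.* 45 (1972), 321–351.

[14] *Rhythmogenesis in the mean field model of the neuron-glial network*, arXiv:2211.08085 (2022).

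[15] *Firing rate model for brain rhythms controlled by astrocytes*, arXiv:2405.03601 (2024).
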